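\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\title{On the Depth at Which Recursive Partitioning Overfits\\ and Its Implications for Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for decision trees charge $2^K$ parameters to a tree of depth $K$, and become vacuous once $K$ exceeds $\log_2 n$. We show that conventional CART uses far fewer, because the end cuts that spoil its uniform convergence also keep the tree from growing. We work with one covariate and Gaussian errors, and leave the algorithm unchanged. On pure noise, a tree of depth $K=\exp((\log n)^\beta)$, $0<\beta<1/2$, has $\exp((\log K)^{2+o(1)})$ leaves on average. Its integrated mean squared error is $n^{-1+o(1)}$ if and only if $\log K=o(\sqrt{\log n})$, and throughout this range it is asymptotically efficient at every interior point. In the same range, and for every bounded regression function, the unpruned tree is within a factor $n^{o(1)}$ of the penalized risk of its best subtree. Beyond this range that statement is false. In particular, CART attains the minimax exponent for monotone regression with no pruning and no restriction on node sizes.
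\end{abstract}

\section{Introduction}

Limiting the depth is the simplest way to regularize a decision tree, and depth is the tuning parameter in much of the theory of CART \citep{BFOS}. A tree of depth $K$ can have $2^K$ leaves. The known risk bounds therefore carry a variance term of order $2^K/n$, and say nothing when $K>\log_2 n$.

There is reason to doubt this accounting. \citet{CKT} showed that, on pure noise, the first split tends to cut off a very small cell. They concluded that a tree can be unreliable in uniform norm while its integrated mean squared error (IMSE) is small. Their analysis of deeper trees concerns a surrogate, CART+, in which the responses are redrawn at every level, and its IMSE bound is again of order $2^K/n$. Two questions about the original algorithm remain. For how long does the damage stay near the boundary? And how much does a tree lose by continuing to split after the signal is exhausted?

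We answer both questions for one covariate and Gaussian errors. The critical depth is
\[
\log K\asymp\sqrt{\log n},
\]
which is larger than every power of $\log n$ and smaller than every power of $n$. Below it, a tree grown on noise keeps almost the whole sample in one leaf, and overgrowing a tree costs a factor $n^{o(1)}$ whatever the regression function. At that depth the large leaf breaks up with non-vanishing probability, and the cost becomes a power of $n$. Reuse of the responses, which is the main obstacle to analyzing CART, is also the cause of this behavior.

We observe a random sample from
\begin{equation}\label{eq:model}
y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
CART divides a node into $\{x\le x_i\}$ and $\{x>x_i\}$, using the design point $x_i$ that gives the largest reduction in the residual sum of squares. This reduction is the \emph{gain} of the split. The tree $T_K$ results from splitting every node with at least two observations, down to depth $K$. For a tree $T$, we write $|T|$ for its number of leaves. On each leaf, the output $\hat\mu(T)$ is the average of the $y_i$, and $\bar\mu(T)$ is the average of the $\mu(x_i)$. The same responses determine all splits and the output.

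\section{Gaussian Regression Model}

\begin{assumption}\label{ass}
In \eqref{eq:model}, $x_i\sim U([0,1])$, the error $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$, $\sigma>0$, and $\mu$ is bounded and measurable.
\end{assumption}

Any continuous covariate distribution reduces to the uniform one by a monotone transformation. When $\mu$ is constant we speak of the \emph{location model}. We use the norms $\|f\|^2=\int_0^1f^2$ and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

For integers $2\le K\le\exp(\sqrt{\log n})$, define
\begin{equation}\label{eq:Gamma}
\omega=\sqrt{\log\frac{e\log n}{\log^2K}}\ \ge 1,\qquad
\Gamma^{\pm}=\exp\big(e^{\pm C_*\omega}\log^2K\big).
\end{equation}
Here $C_*$ is a sufficiently large universal constant, as is $n_0$ below. The factors $e^{\pm C_*\omega}$ are corrections of lower order. If $\log K=(\log n)^\beta$ with $0<\beta<1/2$, then both $\Gamma^+$ and $\Gamma^-$ equal $\exp((\log K)^{2+o(1)})$. Also, $\log\Gamma^\pm/\log n=\exp(1-\omega^2\pm C_*\omega)$, so that
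\begin{equation}\label{eq:dichotomy}
\log K=o(\sqrt{\log n})\ \Longrightarrow\ \Gamma^+=n^{o(1)},\qquad
\log K\ge c\sqrt{\log n}\ \Longrightarrow\ \Gamma^-\ge n^{c'},
\end{equation}
where $c'>0$ depends only on $c>0$.

\section{Deep Trees in the Location Model}

Our first theorem identifies the quantity that replaces $2^K$.

\begin{theorem}\label{thm:size}
Suppose Assumption \ref{ass} holds with $\mu$ constant. For $n\ge n_0$ and $2\le K\le\exp(\sqrt{\log n})$, each of
\[
\E|T_K|,\qquad \frac{n}{\sigma^2}\,\E\|\hat\mu(T_K)-\mu\|_n^2,\qquad \frac{n}{\sigma^2}\,\E\|\hat\mu(T_K)-\mu\|^2
\]
lies between $\Gamma^-$ and $\Gamma^+$. For an arbitrary sequence $K=K_n\ge2$,
\begin{equation}\label{eq:iff}
\E\|\hat\mu(T_K)-\mu\|^2=n^{-1+o(1)}\quad\Longleftrightarrow\quad\log K=o(\sqrt{\log n}).
\end{equation}
\end{theorem}

The middle quantity equals the effective degrees of freedom, $\sigma^{-2}\sum_i\mathrm{Cov}(\hat\mu(T_K)(x_i),y_i)$. At depth $\log_2n$, where a balanced tree interpolates the data, CART has used only $n^{o(1)}$ of them. The same is true at depth $(\log n)^{100}$.

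\subsection{Pointwise Behavior}

Let $\Delta_K$ be the smallest gain among the first $K$ splits of the branch that always follows the larger child.

\begin{theorem}\label{thm:point}
Suppose Assumption \ref{ass} holds with $\mu$ constant, and let $K=K_n\ge2$. The largest leaf of $T_K$ contains $n-o_P(n)$ observations if and only if $\log K=o(\sqrt{\log n})$. In that case, for every $\delta\in(0,1/2)$,
\begin{equation}\label{eq:efficient}
\sup_{\delta\le x\le1-\delta}\sqrt n\,\big|\hat\mu(T_K)(x)-\bar y\big|=o_P(1),
\end{equation}
where $\bar y$ is the sample mean, and
\begin{equation}\label{eq:gain}
\sqrt{\Delta_K}/\sigma=\sqrt{2\log\log n-4\log\log K}+O_P(1).
\end{equation}
\end{theorem}

Thus the large errors found by \citet{CKT} stay in a vanishing neighborhood of the boundary at all depths below the critical one. At an interior point, $\sqrt n(\hat\mu(T_K)(x)-\mu)$ converges in law to $N(0,\sigma^2)$, and the confidence interval that treats the leaf as fixed has asymptotically correct coverage. Formula \eqref{eq:gain} shows how the root gain $2\sigma^2\log\log n$, familiar from \citet{DE}, decays with depth.

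\subsection{Origin of the Critical Depth}

The following picture is only a guide to the proofs. A large node offers cuts at about $\log n$ scales, and the gains at distant scales are nearly independent. A cut barely changes the gains at larger scales, but it renews those at smaller scales. Before CART accepts a gain below $\sigma^2z^2$, it must use up every larger gain, and each cut it makes for this purpose creates new ones. The cuts are therefore indexed by chains of decreasing scales and increasing gains. If a scale exceeds the threshold with probability $u\approx e^{-z^2/2}$, the number of chains is about
\[
\sum_{j\ge1}\frac{(u\log n)^j}{(j!)^2}\approx\exp\big(2\sqrt{u\log n}\big),
\]
as in the count of increasing subsequences of a random permutation \citep{LP}. A balanced split of a large node has gain of order $\sigma^2$, so it must wait for this many cuts with $u$ a constant.

The difficulty is that every earlier split constrains the remaining noise, and these constraints could prevent new large gains from appearing. Lemmas \ref{lem:potential} and \ref{lem:fresh} show that they are unlikely to obstruct more than half of the scales.

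\subsection{Past Work}

The end-cut preference was established by \citet[Theorem 11.1]{BFOS}. \citet{Ish} argued that it can be useful, since it preserves sample size after an uninformative split. Our theorems quantify this benefit over a whole tree. The closest results are those of \citet{CKT} and \citet{CKY}, who prove uniform lower bounds for regression and causal trees, together with IMSE upper bounds for shallow trees. Degrees of freedom of trees were studied numerically by \citet{Ye}.

Risk bounds for unpruned greedy trees control the variance by restricting the number of leaves or by taking $K$ at most logarithmic \citep{SBV,Chi,MW,KT}. These papers allow many covariates, which we do not. Other guarantees rely on pruning \citep{GN}, a minimum node size \citep{BPS}, a minimum gain \citep{XCT}, or global optimization \citep{XGT}. We know of no earlier risk bound for unregularized splitting that is informative at superlogarithmic depth.

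The proofs borrow three ideas. Conditioning on CART splits leaves a Gaussian vector restricted by linear inequalities, as in selective inference \citep{NGW}. Such conditional laws can be compared by monotonicity, as for Gibbsian line ensembles \citep{CH}. Finally, greedy dynamics decompose into nested avalanches, as in the Bak--Sneppen model \citep{PMB}.

\section{Pruning}

We now allow an arbitrary regression function. For a step function $f$, let $|f|$ be its number of pieces, and define the oracle risk
\[
\mathcal R_n=\inf_f\Big\{\|f-\mu\|_n^2+\frac{\sigma^2|f|}{n}\Big\}.
\]
This is the risk of least squares on the best partition into intervals, chosen with knowledge of $\mu$. Write $T\preceq T_K$ if $T$ can be obtained by pruning $T_K$.

\begin{theorem}\label{thm:oracle}
Suppose Assumption \ref{ass} holds, $n\ge n_0$, and $2\le K\le\exp(\sqrt{\log n})$. Conditionally on the covariates,
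\begin{equation}\label{eq:variance}
\frac{\sigma^2}{n}\,\E|T_K|\le\Gamma^+\mathcal R_n,\qquad
\E\|\hat\mu(T_K)-\mu\|_n^2\le\E\|\bar\mu(T_K)-\mu\|_n^2+\Gamma^+\mathcal R_n.
\end{equation}
Unconditionally,
\begin{equation}\label{eq:oracle}
\E\|\hat\mu(T_K)-\mu\|^2\le\Big(1+\frac{\|\mu\|_\infty^2}{\sigma^2}\Big)\,\Gamma^+\;\E\min_{T\preceq T_K}\Big\{\|\hat\mu(T)-\mu\|^2+\frac{\sigma^2|T|}{n}\Big\}.
\end{equation}
\end{theorem}

For $\mu=0$, the expected minimum in \eqref{eq:oracle} is at most $2\sigma^2/n$. By Theorem \ref{thm:size}, the factor $\Gamma^+$ therefore cannot be replaced by anything smaller than $\Gamma^-/2$. Together with \eqref{eq:dichotomy} and \eqref{eq:iff}, this shows that \emph{the unpruned tree matches the penalized risk of its best subtree up to $n^{o(1)}$, for every bounded $\mu$, if and only if $\log K=o(\sqrt{\log n})$.}

\subsection{Convergence Rates}

Theorem \ref{thm:oracle} leaves only the approximation error to control, and that error decreases with $K$.

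\begin{corollary}\label{cor:rates}
Suppose Assumption \ref{ass} holds, $K\ge 2$, and $\log K=o(\sqrt{\log n})$.
\begin{enumerate}[(a)]
\item If $\mu$ has bounded variation, then $\E\|\hat\mu(T_K)-\mu\|^2=O(1/K)$.
\item If $\mu$ is monotone and $K\ge C\log^2n$ for a large universal constant $C$, then $\E\|\hat\mu(T_K)-\mu\|^2\le n^{-2/3+o(1)}$. If $\mu$ is also a step function, the bound improves to $|\mu|\,n^{-1+o(1)}$.
\end{enumerate}
\end{corollary}

In our setting, part (a) removes the term of order $2^K/n$ from the bound of \citet{KT}, a term that limits their rate to $1/\log n$. Part (b) shows that one deterministic choice, such as $K=\lceil\log^3n\rceil$, attains the minimax exponent for monotone regression and adapts to monotone step functions, with no knowledge of $\sigma$.

\section{Conclusion}

The small cells that make CART inaccurate in uniform norm also regularize it. In the model studied here, polynomial overfitting begins exactly when $\log K$ is of order $\sqrt{\log n}$.

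The results have three limits. The constants are large, so we make no recommendation for moderate samples. The proofs use Gaussian errors and the ordering of a single covariate. Finally, we locate the depth at which the near-parametric rate is lost, and not the depth at which consistency is lost. We conjecture that the fully grown tree on noise has height $\exp(O(\sqrt{\log n}))$, so that both occur on the same scale.

\appendix
\section{Proofs}

We take $\sigma=1$, condition on the covariates unless stated otherwise, and label the data so that $x_1<\dots<x_n$. Sections \ref{app:node}--\ref{app:location} assume $\mu=0$. Put $L=\log n$, $\alpha=1/32$ and $\kappa=4\alpha$. The letters $c,C$ denote positive universal constants that may change from line to line, and $z_0\ge128$ is a sufficiently large universal constant. We use the following classical facts.

\begin{enumerate}[(F1)]
\item If a density on $\mathbb R^d$ satisfies $p(b\vee b')p(b\wedge b')\ge p(b)p(b')$, then increasing functions are nonnegatively correlated \citep{KR}. This applies to a Gaussian random walk bridge conditioned on a product of intervals.
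\item If $\gamma$ is Gaussian and $\{(b,z):b\in A_z\}$ is convex, then $z\mapsto\gamma(A_z)$ is log-concave \citep{Pre}.
\item Conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional \citep{BL}.
\item Adding an independent vector to a centered Gaussian vector does not increase the probability of a symmetric convex set \citep{And}.
\item The supremum of a centered Gaussian process with variances at most one exceeds its mean by $r\ge0$ with probability at most $e^{-r^2/2}$ \citep[Theorem 5.8]{BLM}.
\item A Brownian excursion has the law of the norm of a three-dimensional Brownian bridge \citep[Chapter XII]{RY}.
\end{enumerate}

\subsection{A Node Given Its Ancestors}\label{app:node}

Let $S_t=y_1+\dots+y_t$. A node is an integer interval $I=(a,b]$. Its \emph{chord} $c_I$ is the affine function that agrees with $S$ at $a$ and $b$. Set
\[
B_I=S-c_I,\quad v_I(t)=\frac{(t-a)(b-t)}{b-a},\quad Z_I=\frac{B_I}{\sqrt{v_I}},\quad s_I(t)=\min(t-a,b-t).
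\]
Then $s_I/2\le v_I\le s_I$, and the gain of a split at $t$ is $Z_I(t)^2$. Let $t_I$ be the almost surely unique maximizer. The split of $I$ has \emph{value} $M_I=|Z_I(t_I)|$, \emph{size} $s_I(t_I)$ and \emph{height} $|B_I(t_I)|$. For a singleton, $M_I=0$.

The ellipse
\[
\mathcal E_I=\{(t,\xi):a\le t\le b,\ |\xi-c_I(t)|\le M_I\sqrt{v_I(t)}\}
\]
is convex and contains the points $(t,S_t)$, $a\le t\le b$. It therefore contains the chord of every descendant of $I$.

Suppose $P$ is an ancestor of $I$, and let $d=|P|-|I|$. On $[a,b]$,
\begin{equation}\label{eq:compare}
v_I\le v_P\le v_I+d,\qquad |c_P-c_I|\le M_P\sqrt d.
\end{equation}
The first bound holds because the partial derivatives of $pq/(p+q)$ lie in $[0,1]$. The second need only be checked at $a$ and $b$, where $|c_P-c_I|=|B_P|$ and $v_P\le d$. It follows that $|B_I|\le M_P(\sqrt{v_I}+2\sqrt d)$, and hence
\begin{equation}\label{eq:cap0}
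M_I>M_P\quad\Longrightarrow\quad s_I(t_I)\le8d\Big(\frac{M_P}{M_I-M_P}\Big)^2.
\end{equation}

Let $\F_I$ be generated by the endpoints of $I$ and of its ancestors, and by all $S_t$ with $t\le a$ or $t\ge b$. It determines the ellipses of the ancestors. Let $\gamma$ be the law of the standard Gaussian random walk bridge on $I$. A \emph{tube law} is $\gamma$ conditioned on an event $\{-g^-\le B\le g^+\}$ of positive probability, where $g^\pm$ take values in $[0,\infty]$.

\begin{lemma}\label{lem:tube}
Given $\F_I$, the bridge $B_I$ has the tube law with
\[
g^\pm=\min_P\big\{M_P\sqrt{v_P}\pm(c_P-c_I)\big\},
\]
where $P$ ranges over the ancestors of $I$. At the root, $g^\pm=\infty$.
\end{lemma}

\begin{proof}
Fix a possible sequence of intervals from the root to $I$. It prescribes a split point $t_P\notin(a,b)$ for each ancestor $P$. Up to a null set, CART produces this sequence exactly when $|Z_P(t)|\le|Z_P(t_P)|$ for all $P$ and $t$. The inequalities with $t\notin(a,b)$ involve only the outside values of $S$. Those with $t\in(a,b)$ say that $-g^-\le B_I\le g^+$. For a fixed interval, $B_I$ has law $\gamma$ and is independent of the outside values. Finally, $g^\pm\ge0$ because $c_I$ lies in each $\mathcal E_P$.
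\end{proof}

Fix a tube law $\nu$ on $I$, and drop the subscript $I$. Let $A_z$ be the intersection of the tube with $\{\max|Z|\le z\}$, and let $\varphi$ be the standard normal density. Define
\[
\lambda(z,t)=\frac{\varphi(z)}{\gamma(A_z)}\sum_\pm\gamma\big(A_z\mid Z(t)=\pm z\big),\qquad \lambda(z,D)=\sum_{t\in D}\lambda(z,t),
\]
so that
\begin{equation}\label{eq:hazard}
\nu(M\in dz,\ t_I=t)=\lambda(z,t)\,\nu(M\le z)\,dz.
\end{equation}
Let $D_j=\{t:2^j\le s(t)<2^{j+1}\}$ and $h^\pm(z)=\exp(-z^2/2\pm C_0z)$, with $C_0$ a large universal constant.

\begin{lemma}\label{lem:hazard}
The following hold for every tube law and every $z\ge z_0$.
\begin{enumerate}[(a)]
\item $\lambda(z,D_j)\le h^+(z)$ for all $j$.
\item Let $\rho\ge z$ and $|I|\ge4\rho z$. Let $D$ consist of the integers of $I$ at distance between $\rho/z$ and $\rho z$ from a given end. If one of $g^+,g^-$ is at least $z\sqrt v$ throughout $D$, then $\lambda(z,D)\ge4h^-(z)\log z$.
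\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every tube law satisfies
\begin{equation}\label{eq:tail}
\nu\Big(\max_{D_j}|Z|>r\Big)\le2e^{-(r-C)^2/2},\qquad r\ge C.
\end{equation}
Let $\nu_1$ be $\gamma$ conditioned only on $B\ge-g^-$. By (F1), $\nu_1$ stochastically dominates $\nu$. By the reflection principle, a Brownian excursion on $[a,b]$, sampled at the integers, has density with respect to $\gamma$ proportional to
\[
\1(B>0)\,B(a+1)B(b-1)\prod_{t=a+1}^{b-2}\big(1-e^{-2B(t)B(t+1)}\big).
\]
This function is increasing and vanishes off $\{B\ge-g^-\}$. By (F1), the excursion dominates $\nu_1$. By (F6), $\max_{D_j}Z$ is thus dominated by the maximum over $D_j$ of the norm of a standardized three-dimensional bridge. That maximum is the supremum of a Gaussian process with unit variances. Its mean is at most $C$, by Doob's inequality and $v\ge2^{j-1}$. Now (F5) and the same argument for $-B$ give \eqref{eq:tail}.

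(a) Conditioning $\nu$ on $|Z|\le z$ off $D_j$ gives another tube law. Let $Q$ be the distribution function of $\max_{D_j}|Z|$ under it. Then $\lambda(z,D_j)$ is the left derivative of $\log Q$ at $z$. By (F2) this is at most $-\log Q(z-1)$, and \eqref{eq:tail} applies.

(b) By symmetry, consider the left end and $g^+$. Let $A'_r$ be $A_z$ with its upper boundary on $D$ replaced by $r\sqrt v$, and let $Q(r)=\gamma(A'_r)$. By hypothesis $A'_z=A_z$, so the terms of $\lambda(z,D)$ with a plus sign add up to $(\log Q)'(z)$. With $\nu'=\gamma(\cdot\mid A'_{2z})$ and $t^*=a+\lceil\rho\rceil$, (F2) gives
\[
\lambda(z,D)\ge\frac1z\log\frac{Q(2z)}{Q(z)}\ge\frac1z\Big(1-\frac{Q(z)}{Q(2z)}\Big)\ge\frac1z\,\nu'\big(Z(t^*)>z\big).
\]
Let $t_1<t_2$ be the two integers adjacent to $D$. As $\nu'$ is a tube law, \eqref{eq:tail} shows that $|B|\le C\sqrt v$ at both of them with probability at least $1/2$. Condition on such values. Their linear interpolant is bounded by $C\sqrt v$ in absolute value on $D$, because $\sqrt v$ is concave. On $D$, the path is this interpolant plus a bridge $B^\circ$ on $(t_1,t_2]$, conditioned on a lower and an upper boundary. By (F1), removing the lower boundary can only reduce the probability that $Z(t^*)>z$. That probability is therefore at least
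\begin{equation}\label{eq:twoterms}
\PP\big(B^\circ(t^*)>(z+C)\sqrt{v(t^*)}\big)-\PP\Big(\max_D|B^\circ|/\sqrt v>2z-C\Big),
\end{equation}
where $B^\circ$ is now unconditioned. Since
\[
\frac{v(t^*)}{\mathrm{Var}\,B^\circ(t^*)}\le\frac{t^*-a}{t^*-t_1}+\frac{t^*-a}{t_2-t^*}\le1+\frac Cz,
\]
the first term of \eqref{eq:twoterms} is at least $e^{-z^2/2-Cz}$. Under $\gamma$, the path on $D$ is $B^\circ$ plus an independent vector, and $D$ meets at most $C\log z$ of the $D_j$. By (F4) and \eqref{eq:tail}, the second term is at most $C\log(z)e^{-(2z-C)^2/2}$. For $z\ge z_0$ this is less than half of the first.
\end{proof}

Put $u(z)=\int_z^\infty e^{2\zeta}h^+(\zeta)\,d\zeta$. We take $z_0$ so large that, on $[z_0,\infty)$, the function $zh^+(z)$ decreases, $|u'|\le1$, $u\le\alpha^2$, and
\begin{equation}\label{eq:u}
h^-(z+2)\le u(z)\le e^{Cz}h^-(z+2).
\end{equation}
Comparing a dyadic sum with an integral in Lemma \ref{lem:hazard}(a), we get, for $z\ge z_0$, $0<\theta\le1$ and nonincreasing $f\ge0$,
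\begin{equation}\label{eq:dyadic}
\sum_t\lambda(z,t)\,s(t)^\theta f(s(t))\le Ch^+(z)\int_0^\infty\rho^{\theta-1}f(\rho)\,d\rho.
\end{equation}

\subsection{Cascades of End Cuts}

The \emph{spine} from a node $I_0$ is the sequence in which $I_{k+1}$ is the larger child of $I_k$, with ties resolved to the left. Step $k$ is the split of $I_k$. Write $M_k,t_k,s_k,\F_k,\lambda_k$ for the associated objects, with $M_k=s_k=\lambda_k=0$ once a singleton is reached. Put
\[
d_{r,k}=s_r+\dots+s_{k-1}=|I_r|-|I_k|,\qquad \tau(z)=\min\{k\ge0:M_k\le z\}.
\]
In this subsection, probabilities are conditional on $\F_0$, and the bounds hold for almost every history. Two properties of a node are determined by its history.
\begin{itemize}
\item $I$ is \emph{$s$-open} if $|I|\ge s$ and either $I$ is the root or the split of its parent has height at least $\sqrt s$. Both children of a split with size $s$ and value at least $2$ are $s$-open.
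\item $I$ is \emph{$(s,z)$-capped} if $|I|\le s$, or if $I$ is the larger child of a split with size at most $s$ and value at most $z$.
\end{itemize}
If $I_0$ is $(s,z)$-capped, then \eqref{eq:cap0} gives
\begin{equation}\label{eq:cap}
M_k=\zeta>z\quad\Longrightarrow\quad s_k\le8(s+d_{0,k})\Big(\frac{\zeta}{\zeta-z}\Big)^2.
\end{equation}

The \emph{cascade} of a split with value $\zeta$ consists of that split and the steps before $\tau(\zeta)$ on the spine from its larger child. Step $k$ is a \emph{record} if $0<M_k<M_r$ for all $r<k$. Ties between positive values have probability zero. Hence, for $0<z_1<z_2\le\infty$, the steps $\tau(z_2),\dots,\tau(z_1)-1$ are partitioned into the cascades of the records with values in $(z_1,z_2]$. For nonnegative $\F_k$-measurable functions $f_k(\zeta,t)$,
\begin{equation}\label{eq:records}
\E\sum_{k\ \mathrm{record}}f_k(M_k,t_k)=\E\int_0^\infty\sum_t\lambda_{\tau(\zeta)}(\zeta,t)f_{\tau(\zeta)}(\zeta,t)\,d\zeta.
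\end{equation}
Indeed, by \eqref{eq:hazard}, both sides equal
\[
\sum_k\int_0^\infty\E\Big[\1(\tau(\zeta)\ge k)\,\PP(M_k\le\zeta\mid\F_k)\sum_t\lambda_k(\zeta,t)f_k(\zeta,t)\Big]d\zeta.
\]

We next keep track of the scales at which earlier steps may obstruct a split of value $z$. Fix $z\ge z_0$. For $\zeta>z$, let
\[
\ell(\zeta)=6\log z+2\log\frac{\zeta}{\zeta-z},
\]
a decreasing function. At time $k\le\tau(z)$, assign to each step $r<k$ the interval $[\log d_{r,k},\,\log d_{r,k}+\ell(M_r)]$. Let $U_k$ be the union of these intervals, and $U_k(\rho)$ the union of those with $d_{r,k}\ge\rho$. Writing $|U|$ for Lebesgue measure, define
\[
\Psi_k=\sum_{r<k}s_r^\alpha\,e^{\kappa|U_{r+1}|}\ \ge\ d_{0,k}^\alpha.
\]

\begin{lemma}\label{lem:potential}
\begin{enumerate}[(a)]
\item If $U_k$ meets $[\xi,\infty)$, then $\Psi_k\ge\exp\big(\alpha\xi+\kappa|U_k\cap[\xi,\infty)|\big)$.
\item If $z'\ge z$ and $I_0$ is $(s,z')$-capped, then $\E\Psi_{\tau(z')}\le s^\alpha$.
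\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a contraction property: the union of the intervals of a fixed set of steps has measure nonincreasing in $k$. As $k$ grows, the same amount is added to every $d_{r,k}$, so the gaps between consecutive left endpoints shrink. Now \emph{widening} one gap translates the intervals on its right. Beyond the gap, the intervals on its left cover only an initial segment. The overlap of the two groups can therefore only decrease, and the measure of the union can only increase. This proves the property.

In particular, $|U_k(\rho)|\le|U_{r+1}|$ for $d_{r+1,k}<\rho\le d_{r,k}$. Since $d_{r,k}^\alpha-d_{r+1,k}^\alpha\le s_r^\alpha$,
\begin{equation}\label{eq:integral}
\int_0^{d_{0,k}}\alpha\rho^{\alpha-1}e^{\kappa|U_k(\rho)|}\,d\rho\le\Psi_k.
\end{equation}
For $\rho>d_{0,k}$ the set $U_k(\rho)$ is empty.

(a) Let $r$ be the last step whose interval meets $[\xi,\infty)$, and let $d=d_{r,k}$. By \eqref{eq:integral}, $\Psi_k\ge d^\alpha e^{\kappa|U_k(d)|}$. The set $U_k(d)$ contains $U_k\cap[\xi,\infty)$, and it contains $[\log d,\xi]$ if $\log d<\xi$. The claim follows because $\kappa\ge\alpha$.

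(b) Write $\Psi=\Psi_{\tau(z')}$. Its mean is finite, since $\Psi\le n^2\sum_re^{\kappa\ell(M_r)}\1(M_r>z)$ and each $M_r$ has density at most $CLh^+$ on $[z_0,\infty)$. We use induction on $|I_0|$, for all $s$ and $z'$ at once. A singleton has $\Psi=0$.

Let $k$ be a record with value $\zeta>z'$. By contraction, its cascade contributes at most $e^{\kappa|U_{k+1}|}(s_k^\alpha+\Psi')$ to $\Psi$, where $\Psi'$ is $\Psi_{\tau(\zeta)}$ computed for the spine from $I_{k+1}$. That node is $(s_k,\zeta)$-capped, so $\E[\Psi'\mid\F_{k+1}]\le s_k^\alpha$ by induction.

All earlier values exceed $\zeta$. Thus, at time $k+1$, the intervals of step $k$ and of the steps with $d_{r,k}<s_k$ lie in $[\log s_k,\,\log(2s_k)+\ell(\zeta)]$. Applying contraction to the other steps gives
\[
|U_{k+1}|\le\log2+\ell(\zeta)+|U_k(s_k)|.
\]
Let $X(\zeta)=8(s+d_{0,\tau(\zeta)})(\zeta/(\zeta-z'))^2$. By \eqref{eq:cap}, \eqref{eq:records} and \eqref{eq:dyadic}, followed by \eqref{eq:integral},
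\begin{align*}
\E\Psi&\le C\int_{z'}^\infty h^+(\zeta)e^{\kappa\ell(\zeta)}\;\E\int_0^{X(\zeta)}\rho^{\alpha-1}e^{\kappa|U_{\tau(\zeta)}(\rho)|}\,d\rho\,d\zeta\\
&\le C\int_{z'}^\infty h^+(\zeta)e^{\kappa\ell(\zeta)}\,\E\big[\Psi+X(\zeta)^\alpha\big]\,d\zeta\\
&\le C(s^\alpha+\E\Psi)\int_{z'}^\infty\zeta h^+(\zeta)\Big(\frac{\zeta}{\zeta-z'}\Big)^{2\kappa+2\alpha}d\zeta.
\end{align*}
The last line uses $z^{6\kappa}\le\zeta$ and $d_{0,\tau(\zeta)}^\alpha\le\Psi$. Since $2\kappa+2\alpha=5/16<1$, the last integral tends to zero as $z'\to\infty$. For $z_0$ large, $\E\Psi\le(s^\alpha+\E\Psi)/2$.
\end{proof}

The first consequence is an upper bound on the time spent above a threshold.

\begin{lemma}\label{lem:fast}
If $z\ge z_0$, $0<\theta\le\alpha$ and $I_0$ is $(s,z)$-capped, then
\begin{equation}\label{eq:moment}
\E\sum_{k<\tau(z)}s_k^\theta\le s^\theta\big(e^{u(z)/\theta}-1\big).
\end{equation}
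In particular, from every node, $\E\tau(z)\le\exp\big(2\sqrt{u(z)L}\big)-1$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:potential}(b) and Jensen's inequality give $\E(s+d_{0,\tau(z)})^\theta\le2s^\theta$. We again use induction on $|I_0|$. Given $\F_{k+1}$, the cascade of a record $k$ with value $\zeta$ contributes at most $s_k^\theta e^{u(\zeta)/\theta}$ in mean. By \eqref{eq:cap}, \eqref{eq:records} and \eqref{eq:dyadic}, the left side of \eqref{eq:moment} is at most
\[
\frac{Cs^\theta}{\theta}\int_z^\infty f(\zeta)(\zeta-z)^{-2\theta}\,d\zeta,\qquad f(\zeta)=\zeta h^+(\zeta)e^{u(\zeta)/\theta}.
\]
For $\zeta\ge z+\theta$ we have $(\zeta-z)^{-2\theta}\le\theta^{-2\theta}\le3$. The function $f$ decreases and $f(z)\le e^{z+1}f(z+\theta)$, so the integral over $[z,z+\theta]$ is at most $C\theta f(z)\le Ce^z\int_z^{z+\theta}f$. As $C\zeta e^z\le e^{2\zeta}$ for $\zeta\ge z\ge z_0$, the whole expression is at most
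\[
\frac{s^\theta}{\theta}\int_z^\infty e^{2\zeta}h^+(\zeta)e^{u(\zeta)/\theta}\,d\zeta=s^\theta\big(e^{u(z)/\theta}-1\big).
\]
For the last claim, take $s=n$ and $\theta=\sqrt{u(z)/L}$, and use $s_k\ge1$.
\end{proof}

The second consequence is that new large gains keep appearing.

\begin{lemma}\label{lem:fresh}
Let $z\ge z_0$. Suppose $I_0$ is $s$-open and $(s',z)$-capped, and $5\log z\le w\le\frac12\log s$. Let $\Lambda(z)$ be the sum of $\lambda_{\tau(z)}(z,t)$ over the split points $t$ of $I_{\tau(z)}$ whose size is at least $se^{-2w}$. Then
\[
\PP\big(\Lambda(z)<wh^-(z)\big)\le(s'/s)^\alpha e^{-\alpha w}.
\]
\end{lemma}

\begin{proof}
Let $k=\tau(z)$ and $\Xi=[\log s-w,\log s]\setminus U_k$. If $|\Xi|<w/2$, then Lemma \ref{lem:potential}(a) gives $\Psi_k\ge s^\alpha e^{\alpha w}$. By Lemma \ref{lem:potential}(b), this has probability at most $(s'/s)^\alpha e^{-\alpha w}$. Assume from now on that $|\Xi|\ge w/2$.

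Fix $\xi\in\Xi$ and put $\rho=e^\xi z^{-4}\ge z$. We check the hypotheses of Lemma \ref{lem:hazard}(b) for $I_k$. Let $q$ be the least index in $\{0,\dots,k\}$ with $d_{q,k}\le e^\xi$. Since $\xi\notin U_k$,
\begin{equation}\label{eq:near}
d_{r,k}<e^{\xi-\ell(M_r)}=\rho z^{-2}(1-z/M_r)^2,\qquad q\le r<k.
\end{equation}
In particular $d_{q,k}\le\rho$. If $q>0$, then $s_{q-1}\ge z^4\rho-\rho$ and $M_{q-1}>2$. If $q=0$, recall that $s\ge z^4\rho$. In both cases $I_q$ is $(z^4\rho/2)$-open, and so $|I_k|\ge4\rho z$. By symmetry, suppose that the parent $P$ of $I_q$, if there is one, was split at the left end of $I_q$. Let $D$ be the set in Lemma \ref{lem:hazard}(b) at the left end of $I_k=(a,b]$. On $D$ we have $\rho z^{-2}\le v_{I_k}\le\rho z$.

First consider an ancestor $I_r$ with $q\le r<k$. By \eqref{eq:compare} and \eqref{eq:near}, its terms in both $g^+$ and $g^-$ are at least
\[
M_r\big(\sqrt{v_{I_k}}-\sqrt{d_{r,k}}\big)\ge z\sqrt{v_{I_k}}\qquad\text{on }D.
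\]

The remaining ancestors are those of $I_q$, and their ellipses all contain the chords $c_P$ and $c_{I_q}$. The distance between these chords decreases linearly, from the height $H\ge z^2\sqrt{\rho/2}$ at the left end of $I_q$ to zero at its right end. At $a$ it is at least $H/2$. One of $c_P(a)$ and $c_{I_q}(a)$ therefore differs from $S_a$ by at least $H/4$. The segment joining that point to $(b,S_b)$ lies in all these ellipses. On the corresponding side of $c_{I_k}$, they thus leave room at least $H/8$ over the left half of $I_k$. Since $z\ge128$, we have $H/8\ge z\sqrt{\rho z}\ge z\sqrt{v_{I_k}}$ on $D$.

Hence $\lambda_k(z,D)\ge4h^-(z)\log z$. The points of $D$ have size at least $\rho/z\ge se^{-2w}$. A given $t$ belongs to $D$ for a set of $\xi$ of measure at most $2\log z$. Integrating over $\xi\in\Xi$ gives $\Lambda(z)\ge wh^-(z)$.
\end{proof}

We can now prove the lower bound that matches Lemma \ref{lem:fast}.

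\begin{lemma}\label{lem:slow}
There is a universal $C_1\ge1$ with the following property. Let $z\ge z_0$, $K\ge2$ and $m=|I_0|$. If $I_0$ is $m^{7/8}$-open and $h^-(z+2)\log m\ge C_1\log^2K$, then
\[
\PP(\tau(z)\le K)\le6\,m^{-h^-(z+2)/16}\le\frac1{4K}.
\]
\end{lemma}

\begin{proof}
If the cascade of a split has $N$ steps, call the conditional mean of $1-e^{-N/K}$, given the history of its larger child, the \emph{delay} of the split.

Consider any spine and let $\phi(\zeta)=\E e^{-\tau(\zeta)/K}$, a nondecreasing function. Suppose that $\PP(\Lambda(\zeta)<\lambda_*)\le\eta<1$ for each $\zeta\in[\zeta_1,\zeta_2]$. Suppose also that every split with value in this interval, and of a size counted in $\Lambda$, has delay at least $\psi$. Decomposing into cascades and using \eqref{eq:records}, we find, for $\zeta_1\le\zeta'<\zeta''\le\zeta_2$,
\[
\phi(\zeta'')-\phi(\zeta')\ge\psi\int_{\zeta'}^{\zeta''}\E\big[e^{-\tau(\zeta)/K}\Lambda(\zeta)\big]d\zeta\ge\psi\lambda_*(\zeta''-\zeta')\big(\phi(\zeta')-\eta\big).
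\]
Iterating over finer and finer partitions, and using $\phi\le1$, gives
\begin{equation}\label{eq:laplace}
\phi(\zeta_1)\le\eta+(1-\eta)\,e^{-\psi\lambda_*(\zeta_2-\zeta_1)}.
\end{equation}

Put $h=h^-(z+2)$, $G=\lceil\log_2K\rceil$, $w=8G/h$ and $b_j=z+2-j/G$. We claim, for $0\le j\le G$, that
\begin{quote}
every split with value in $[z_0,b_j]$ and size at least $e^{2jw}$ has delay at least $\psi_j=\min\{2^j/(2K),\,1/4\}$.
\end{quote}
For $j=0$ this holds because $N\ge1$. Assume it for $j$, and take a split with value in $[z_0,b_{j+1}]$ and size $s\ge e^{2(j+1)w}$. Its larger child is $s$-open, and is $(s,\zeta)$-capped for every $\zeta\ge b_{j+1}$. By Lemma \ref{lem:fresh}, inequality \eqref{eq:laplace} applies to the spine from this child on $[b_{j+1},b_j]$, with $\lambda_*=8G$, $\eta=1/2$ and $\psi=\psi_j$. Since $N\ge\tau(b_{j+1})$, the delay is at least
\[
\tfrac12\big(1-e^{-8\psi_j}\big)\ge\min\{2\psi_j,1/4\}=\psi_{j+1}.
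\]
This proves the claim. Note that $b_G=z+1$ and $\psi_G=1/4$.

Return to the spine from $I_0$. Apply Lemma \ref{lem:fresh} with $s=m^{7/8}$, $s'=m$ and window $\frac14\log m$. The sizes counted are at least $m^{3/8}$, which exceeds $e^{2Gw}=e^{16G^2/h}$ if $C_1$ is large. So \eqref{eq:laplace} applies on $[z,z+1]$ with $\lambda_*=\frac h4\log m$, $\eta=m^{-1/256}$ and $\psi=1/4$. Therefore
\[
\PP(\tau(z)\le K)\le e\,\phi(z)\le e\big(m^{-1/256}+m^{-h/16}\big)\le6m^{-h/16}.
\]
The right side is at most $6\exp(-C_1\log^2K/16)\le1/(4K)$ for $C_1$ large.
\end{proof}

\subsection{Deep Trees in the Location Model}\label{app:location}

Call an interval $I=(a,b]$ \emph{degenerate} if $|I|\ge L$ and $M_I<1/L$. Then $|B_I(t)|\le L^{-1/2}$ for $t-a\le L$. Taking second differences, the $\lfloor L/2\rfloor$ independent variables $y_{a+2i}-y_{a+2i-1}$ are all at most $4L^{-1/2}$ in absolute value. Hence, whatever the regression function,
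\begin{equation}\label{eq:degenerate}
\PP(\text{some interval is degenerate})\le n^2(4L^{-1/2})^{\lfloor L/2\rfloor}\le1/n,\qquad n\ge n_0.
\end{equation}
Let $N(I)$ be the number of leaves obtained by running CART from $I$ for $K$ levels, leaving degenerate nodes unsplit. It is a function of $B_I$.

\begin{lemma}\label{lem:leaves}
For $n\ge n_0$ and $2\le K\le e^{\sqrt L}$, there is a number $F_*\le\exp(e^{C\omega}\log^2K)$ such that $F_*\ge\max(K,L^2)$ and, for every node $I$,
\[
\E[N(I)\mid\F_I]\le F_*,\qquad\E[N(I)^2\mid\F_I]\le3F_*^3.
\]
\end{lemma}

\begin{proof}
Let $\Theta=e^{C_2\omega}\log^2K$, with $C_2$ large. The function $\log\Theta=C_2\omega-\omega^2+1+\log L$ is concave in $\omega$. Checking the extreme values $K=2$ and $\omega=1$ shows that $\log\Theta\ge\sqrt{\log L}$. Thus $e^{\Theta/8}\ge2L^2$ for $n\ge n_0$. Define
\[
F(m)=m\quad(m\le e^\Theta),\qquad F(m)=e^\Theta(\log m/\Theta)^{\alpha\Theta}\quad(m>e^\Theta).
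\]
The function $\log F$ is increasing and concave in $\log m$. For $m>e^\Theta$ and $1\le s\le m$, it follows that
\begin{equation}\label{eq:tangent}
F(s)\le F(m)(s/m)^\theta,\qquad\theta=\alpha\Theta/\log m\le\alpha.
\end{equation}

We show by induction on $m=|I|$ that $\E[N(I)\mid\F_I]\le F(m)$ whenever $m\le e^\Theta$ or $I$ is $m^{7/8}$-open. The first case is trivial. Consider the spine from any node $I$. If $I_k$ is nondegenerate and $s_k>e^\Theta$, the squared height of step $k$ is at least $s_k/(2L^2)\ge s_k^{7/8}$. So the induction hypothesis covers the smaller child of every nondegenerate $I_k$, and, with $F(0)=0$,
\begin{equation}\label{eq:spinebound}
\E[N(I)\mid\F_I]\le1+\E\Big[\sum_{k<K}F(s_k)\Bigm|\F_I\Big].
\end{equation}

Now let $I$ be $m^{7/8}$-open with $m>e^\Theta$. Choose $z$ so that $h^-(z+2)\log m=C_1\log^2K$. Then $z\ge z_0$ if $C_2$ is large, and $z\le\sqrt2\,\omega$ because $\log m\le L$. By \eqref{eq:u},
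\[
u(z)/\theta\le(C_1/\alpha)\,e^{(C-C_2)\omega}\le1/5
\]
for $C_2$ large. Split the sum in \eqref{eq:spinebound} at $\tau(z)$. By \eqref{eq:tangent} and Lemmas \ref{lem:fast} and \ref{lem:slow},
\[
\E[N(I)\mid\F_I]\le1+F(m)(e^{1/5}-1)+\frac{KF(m)}{4K}\le F(m).
\]
This completes the induction. For an arbitrary node, \eqref{eq:spinebound} now gives the first claim with $F_*=1+KF(n)$. The stated bounds on $F_*$ follow from $L^2\le F(n)\le e^{\Theta(1+\omega^2)}$.

For the second moment, classify pairs of leaves by their last common ancestor $P$, with children $P'$ and $P''$. This gives $N(I)^2\le N(I)+2\sum_PN(P')N(P'')$, where the sum runs over the $N(I)-1$ nodes that are split. Whether $P$ occurs in the sum is determined by each of $\F_{P'}$ and $\F_{P''}$, and $N(P')$ is $\F_{P''}$-measurable. Conditioning first on $\F_{P''}$ and then on $\F_{P'}$ bounds the conditional mean of the sum by $F_*^3$.
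\end{proof}

Let $W$ be the largest of the numbers $(\sum_{i\in I}\varepsilon_i)^2/|I|$ and $Z_I(t)^2$, the latter computed from the errors alone, over all intervals $I$ and all $t$. It is a maximum of at most $2n^3$ squared standard normal variables, so $\E(W-CL)_+\le1/n$. For every $\mu$, therefore,
\begin{equation}\label{eq:noise}
n\,\E\|\hat\mu(T_K)-\bar\mu(T_K)\|_n^2\le\E\big[W|T_K|\big]\le CL\,\E|T_K|.
\end{equation}
Increasing $C_*$ by one at least squares $\Gamma^+$. We may thus absorb constants and fixed powers of $F_*$ into $\Gamma^+$.

\begin{proof}[Proof of Theorem \ref{thm:size}]
In the location model, the split indices and leaf means are independent of the order statistics of the design. A leaf with $m$ observations has expected length $m/(n+1)$, or $(m+1)/(n+1)$ if it is the last one. So the ratio of the IMSE to the empirical risk lies in $[n/(n+1),2]$. By \eqref{eq:degenerate} and Lemma \ref{lem:leaves}, $\E|T_K|\le F_*+1$. With \eqref{eq:noise}, this proves all three upper bounds.

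For the lower bounds, let $z$ be the least number at least $z_0$ with $u(z)\le\log^2K/(64L)$. Then $z\le C\omega$ and $u(z)\ge c\log^2K/L$. Set
\[
w=6/h^-(z+2),\qquad K_1=\lceil4K^{1/4}\rceil,\qquad J=\lfloor L/(2w)\rfloor.
\]
By \eqref{eq:u}, $J+1\ge e^{-C\omega}\log^2K$ and $J\le\log^2K/768$. In particular $JK_1\le K$. By Lemma \ref{lem:fast}, $\PP(\tau(z)\ge K_1)\le1/4$ from every node.

Take an $m$-open node of size $m\ge e^{2w}$. On its spine, select the records $k<K_1$ with value in $[z,z+1]$ and size at least $me^{-2w}$. By \eqref{eq:records} and Lemma \ref{lem:fresh}, their conditional expected number is
\[
\int_z^{z+1}\E\big[\Lambda(\zeta)\1(\tau(\zeta)<K_1)\big]d\zeta\ge6\big(1-e^{-\alpha w}-\tfrac14\big)\ge3.
\]
The smaller child of a selected record is $s_k$-open, has size $s_k$, and lies at most $K_1$ levels further down. Starting from the root, we can therefore repeat the selection for $J$ generations inside $T_K$. If $J\ge1$, the tree contains on average at least $3^J$ splits with gain at least one. If $J=0$, we use the root split, whose expected gain is at least one.

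Now $|T_K|$ is one plus the number of splits, and $n\|\hat\mu(T_K)\|_n^2$ is $n\bar y^2$ plus the sum of their gains. Both have mean at least $1+3^J$. Since $\log(\frac34(1+3^J))\ge c(J+1)$, all three lower bounds follow.

The sum of the gains is nondecreasing in $K$, so depths above $e^{\sqrt L}$ inherit the lower bound at depth $\lfloor e^{\sqrt L}\rfloor$. Hence \eqref{eq:iff} follows from \eqref{eq:dichotomy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Consider the spine from the root. If a random interval $(a,b]$ has length $n-o_P(n)$, Kolmogorov's maximal inequality gives
\begin{equation}\label{eq:ends}
|S_a|+|S_n-S_b|=o_P(\sqrt n).
\end{equation}

Suppose $\log K=o(\sqrt L)$, and fix $z\ge z_0$ and $\eta>0$. By Lemma \ref{lem:slow}, $\PP(\tau(z)\le K)\to0$. By \eqref{eq:moment} with $\theta=\alpha$,
\[
\limsup_n\PP(n-|I_K|>\eta n)\le\eta^{-\alpha}\big(e^{u(z)/\alpha}-1\big).
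\]
Letting $z\to\infty$ gives $|I_K|=n-o_P(n)$. This leaf covers $[\delta,1-\delta]$ with probability tending to one, and \eqref{eq:ends} yields \eqref{eq:efficient}.

For \eqref{eq:gain}, let $z_*=\sqrt{2\log(L/\log^2K)}$, which tends to infinity. For a large constant $A$,
\[
u(z_*+A)L/\log^2K\to0,\qquad h^-(z_*-A+2)L/\log^2K\to\infty.
\]
Lemma \ref{lem:fast} gives $\PP(\tau(z_*+A)\ge K)\le(K^{o(1)}-1)/K\to0$. Lemma \ref{lem:slow} gives $\PP(\tau(z_*-A)\le K)\to0$. Hence $|\min_{k<K}M_k-z_*|\le A$ with probability tending to one.

Conversely, suppose $\log K\ge c\sqrt L$ along a subsequence, for some $c>0$. Fix $z\ge z_0$ with $2\sqrt{u(z)}<c$. By Lemma \ref{lem:fast}, $\PP(\tau(z)\le K)\to1$ along it. A leaf with more than $n/2$ observations must be $I_K$. If it had $n-o_P(n)$ observations, so would $I_{\tau(z)}$, and \eqref{eq:ends} would give
\[
|Z_{I_0}(\lfloor n/2\rfloor)|=|Z_{I_{\tau(z)}}(\lfloor n/2\rfloor)|+o_P(1)\le z+o_P(1).
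\]
This is impossible, because $Z_{I_0}(\lfloor n/2\rfloor)$ is standard normal.
\end{proof}

\subsection{Pruning}

Let $\mu$ now be arbitrary. Write $\mu_i=\mu(x_i)$ and $V_I=\sum_{i\in I}(\mu_i-\bar\mu_I)^2$, where a bar denotes the average over $I$. The following routine comparison lets us change norms.

\begin{lemma}\label{lem:norms}
For any data-dependent tree $T$, each of the unconditional risks $\E\|\hat\mu(T)-\mu\|^2$ and $\E\|\hat\mu(T)-\mu\|_n^2$ is at most twice the other plus $C(1+\|\mu\|_\infty^2)L^2\,\E|T|/n$.
\end{lemma}

\begin{proof}
Let $b=\|\mu\|_\infty+4\sqrt L$. Consider the functions $(\beta-\mu)^2\1_A\le4b^2$, where $|\beta|\le b$ and $A$ is an interval. First restrict $\beta$ to multiples of $b/n$ and the endpoints of $A$ to multiples of $1/n$. By the multiplicative Chernoff bounds, with probability at least $1-n^{-4}$, the empirical and population means of all these functions are each at most twice the other plus $Cb^2L/n$, and no grid cell holds more than $CL$ design points. Rounding then extends the comparison to all $\beta$ and $A$. With probability at least $1-2n^{-7}$, all $|y_i|\le b$, and we can sum over the leaves. By Cauchy--Schwarz, the exceptional event contributes at most $Cb^2/n$ to either risk.
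\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Call a node \emph{light} if $V_I\le1$, and \emph{heavy} otherwise. Fix a step function $f$. The nodes at a given depth are disjoint, and $f$ is nonconstant on fewer than $|f|$ of them. On each of the others, $V_I\le\sum_{i\in I}(\mu_i-f(x_i))^2$. So each depth has at most $n\mathcal R_n$ heavy nodes, and $n\mathcal R_n\ge1$.

Let $I$ be a light node, and let $\E_0$ denote expectation under the tube law of Lemma \ref{lem:tube} for the same history. The laws of the data under $\mu$ and under zero have the same null sets, so Lemma \ref{lem:leaves} applies to $\E_0$. By the proof of Lemma \ref{lem:tube}, the true conditional law of $B_I$ has density $e^Y/\E_0e^Y$ with respect to the tube law, where
\[
Y=\sum_{i\in I}(\mu_i-\bar\mu_I)(y_i-\bar y_I).
\]
Let $\chi(r)=\log\E_0e^{rY}$. Each exponential tilt is a Gaussian law conditioned on a convex set, so (F3) gives $\chi''\le V_I\le1$. The density thus has second moment $e^{\chi(2)-2\chi(1)}\le e$. By Cauchy--Schwarz,
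\[
\E[N(I)\mid\F_I]\le\sqrt{3eF_*^3}\le3F_*^2.
\]

Every leaf of $T_K$ is either a heavy node at depth $K$, or is contained in the first light node on its branch. There are at most $1+2Kn\mathcal R_n$ such first light nodes, and being one is $\F_I$-measurable. With \eqref{eq:degenerate},
\[
\E|T_K|\le1+n\mathcal R_n+3F_*^2(1+2Kn\mathcal R_n)\le CF_*^3\,n\mathcal R_n.
\]
This gives the first part of \eqref{eq:variance}. The second follows from \eqref{eq:noise}, since $\hat\mu(T_K)-\bar\mu(T_K)$ and $\bar\mu(T_K)-\mu$ are orthogonal in the empirical inner product.

Finally, let $T$ attain the minimum in \eqref{eq:oracle}. The function $\hat\mu(T)$ is constant on the leaves of $T_K$ and has at most $|T|$ pieces. Hence
\[
\|\bar\mu(T_K)-\mu\|_n^2\le\|\hat\mu(T)-\mu\|_n^2,\qquad\mathcal R_n\le\|\hat\mu(T)-\mu\|_n^2+|T|/n.
\]
Insert these in the two bounds just proved, average over the design, and apply Lemma \ref{lem:norms} to $T_K$ and to $T$. The term $\E|T_K|$ arising from the first application is bounded using $\E\mathcal R_n\le\inf_f\{\|f-\mu\|^2+|f|/n\}$, which is at most the expected minimum in \eqref{eq:oracle}. The factor $1+\|\mu\|_\infty^2$ therefore appears only once, and \eqref{eq:oracle} follows.
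\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Let $V$ be the total variation of $\mu$. By Theorem \ref{thm:size} we may assume $V>0$. For each $j$, some step function with $O(j)$ pieces approximates $\mu$ within $V/j$, so $\E\mathcal R_n=O(n^{-2/3})$. If $\mu$ is a step function, $\mathcal R_n\le|\mu|/n$. By \eqref{eq:variance} and Lemma \ref{lem:norms}, it remains to bound $\E A_K/n$, where $A_k=\sum_IV_I$ and the sum runs over the leaves of $T_k$. The two lower bounds on the gain used below follow \citet{KT} and \citet{Klu}.

On a node $I=(a,b]$, let $e_t$ be the vector $(\1(i>t))_{i\in I}$, centered and scaled to unit length. Then
\[
(\mu_i-\bar\mu_I)_{i\in I}=\sum_t\beta_te_t,\qquad\beta_t=(\mu_{t+1}-\mu_t)\sqrt{v_I(t)}.
\]
With $\delta_I=\max_t\langle\mu,e_t\rangle^2$, this gives $V_I\le\sqrt{\delta_I}\sum_t|\beta_t|$. The split chosen by CART has $|\langle\mu,e_{t_I}\rangle|\ge\sqrt{\delta_I}-2\sqrt W$. Hence $A_k$ is nonincreasing and, for $k<K$,
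\begin{equation}\label{eq:bias}
A_{k+1}\le A_k-\tfrac12\sum_I\delta_I+4W|T_K|.
\end{equation}

(a) Since $\sum_t|\beta_t|\le V\sqrt{|I|}/2$, Cauchy--Schwarz gives $\sum_I\delta_I\ge4A_k^2/(nV^2)$. If $A_K^2\ge4nV^2W|T_K|$, then \eqref{eq:bias} yields $A_{k+1}\le A_k-A_k^2/(nV^2)$ for all $k<K$, and so $A_K\le nV^2/K$. In every case,
\[
A_K/n\le V^2/K+2V\sqrt{W|T_K|/n}.
\]
By \eqref{eq:noise} and \eqref{eq:variance}, the last term has mean at most $n^{-1/3+o(1)}=o(1/K)$.

(b) The $\beta_t$ now have one sign. For $t\le t'$ we have $\langle e_t,e_{t'}\rangle=\sqrt{r_t/r_{t'}}>0$, where $r_t=(t-a)/(b-t)\in[1/n,n]$. Group the indices by $\lfloor\log r_t\rfloor$. There are at most $CL$ groups, and inner products within a group are at least $e^{-1/2}$. Thus $V_I\ge c(\sum_t|\beta_t|)^2/L$, and $\delta_I\ge cV_I/L$. Iterating \eqref{eq:bias},
\[
A_K/n\le V^2e^{-cK/L}+CLW|T_K|/n.
\]
The first term is at most $V^2/n$ when $K\ge CL^2$. The second has mean at most $n^{o(1)}\E\mathcal R_n$.
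\end{proof}

\end{document}
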